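# Tangent rays as hidden constraints: the limit of sampled gradient formulae for probability functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an elliptical random vector, a probability function $\varphi$ and its gradient are integrals over rays issued from the mean. Computations replace them by averages over $N$ independent rays. The gradient formula is known to tolerate rays that are tangent to the constraints, and we ask whether its sampled version does.

We treat finitely many smooth constraints that are polynomial in the random vector or define a bounded set, under mild conditions on the radial density. The zero sets must be nonsingular (also at infinity in the polynomial case), avoid the mean, not overlap, and meet rays with multiplicity at most $\ell$. Then $\varphi$ is continuously differentiable. Yet, under nondegeneracy and qualification conditions on the points of tangency, the graphical limit of the sampled gradients is almost surely $\nabla\varphi+K$. Here $K$ is the convex cone generated by the negative constraint gradients at these points.

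Under conditions of the same kind, and for almost every linear cost, this cone decides whether a given interior point attracts local solutions of the sampled chance constrained problem. If it does, their number is at least of order $N^{n-1}$ with probability tending to one, where $n$ is the number of decision variables. In contrast, solutions that are optimal within a radius much larger than $N^{-\ell/(\ell-1)}$ have only stationary points as interior cluster points. This exponent is sharp for polynomials of degree $\ell$.

**2020 Mathematics Subject Classification** 90C15, 49J52.

**Keywords** Chance constraints, spherical-radial decomposition, sample average approximation, graphical convergence, local solutions.

# 1 Introduction

Consider $k$ inequalities $g_j(x,\xi)\le 0$ that link a decision $x\in\mathbb R^n$ to an elliptically distributed random vector $\xi\in\mathbb R^m$, where $n,m\ge2$. The probability that all of them hold is

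$$\varphi(x):=\mathbb P[g(x,\xi)\le 0]=\int_{\mathbb S^{m-1}}e(x,v)\,\mathrm d\mu_\zeta(v).\tag{1}$$

Here $\mu_\zeta$ is the uniform distribution on the sphere, and $e(x,v)$ is the probability of the feasible part of the ray with direction $v$. Given independent uniform directions $\zeta_1,\zeta_2,\dots$, one approximates $\varphi$ by

$$\varphi_N(x):=\frac1N\sum_{i=1}^N e(x,\zeta_i).$$

Likewise, for a cost $c\ne0$, a level $p\in(0,1)$ and a compact convex set $X$ with nonempty interior, one replaces

$$\min\{c^{\mathsf T}x: x\in X,\ \varphi(x)\ge p\}\tag{P}$$

by the problem $(\mathrm P_N)$, in which $\varphi_N$ takes the place of $\varphi$.

Van Ackooij and Pérez-Aros [13, 14] showed that one may differentiate under the integral in (1) in situations where some rays are tangent to the constraints. We ask what becomes of these rays after sampling. What is the limit of the gradients of $\varphi_N$, and which optimality condition do the local solutions of $(\mathrm P_N)$ satisfy in the limit?

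## 1.1 Relevance of sampled first order information

An algorithm applied to $(\mathrm P_N)$ evaluates gradients at points that depend on the sample. Convergence at each fixed $x$ is therefore not enough, and the appropriate notion is convergence of the graphs [5, Chapter 5].

Royset and Polak [6, 7] analysed sample average approximations of (1) for star-shaped sets under a transversality condition. That condition is automatic when $g$ is convex in its second argument and the mean is strictly feasible [12]. The recent studies [4, 15] of the sampled function and its derivatives also concern convex sets. The papers [13, 14] dispense with transversality for quadratic constraints, and [14] names polynomial constraints as a case still to be explored. Their theorems are about the exact integral, while the numerical illustration in [14] uses sampling.

The general theory does not settle the question. If the integrand has an integrable Lipschitz modulus, limits of sampled subgradients belong to the integral of the Clarke subdifferentials [8]; see [2, 10] for stronger conclusions under further assumptions. Tian and Royset [9] constructed Lipschitz integrands whose sampled local minimizers accumulate at non-stationary points, although these points remain stationary for that integral. In our setting there is no such modulus. The integral of the Clarke subdifferentials is the singleton $\{\nabla\varphi(x)\}$, and even this weaker consistency fails.

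It is familiar from $L_p$ minimization with $p<1$ that root singularities create local minimizers at vertices [3]. The same mechanism appears in Lemma 15.

## 1.2 Discussion of difficulties and contributions

At a fixed $x$, tangent directions form a null set and are never drawn. But a fixed direction can be tangent for a whole hypersurface of decisions, across which $e(\cdot,v)$ typically has a square root singularity. A sample produces of order $N$ such hypersurfaces. The main difficulty is to control all of them at once, uniformly in $x$, without a normal form at the more degenerate tangencies.

Let $K(x)$ be the convex cone generated by the vectors $-\nabla_xg_j(x,z)$, where $z$ is a feasible point at which a ray touches $\{g_j(x,\cdot)=0\}$. Definition 8 makes this precise and includes points at infinity. Under Assumptions 3 and 4 we prove the following at interior points of $X$.

- If the tangencies at $x$ are nondegenerate and satisfy a qualification condition, the graphical limit of the sampled gradients at $x$ is exactly $\nabla\varphi(x)+K(x)$ (Theorem 12).
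- Let $\varphi(x)=p$. Under conditions of the same kind and for almost every $c$, local solutions of $(\mathrm P_N)$ accumulate at $x$ if and only if
$$c\in\mathbb R_+\nabla\varphi(x)+K(x).\tag{2}$$
In that case each neighbourhood of $x$ contains at least of order $N^{n-1}$ of them, with probability tending to one (Corollary 18).
- Solutions that are optimal within a radius $\eta_N\gg N^{-\ell/(\ell-1)}$ accumulate only at Fritz John points of (P), where $\ell$ bounds the order of tangency (Theorem 13). The exponent is sharp for polynomials of degree $\ell$ (Corollary 19).

Condition (2) is the Karush–Kuhn–Tucker condition at $x$ of a different problem: (P) with an additional deterministic constraint $g_j(\cdot,z)\le0$ for each point of tangency $z$. In this sense tangent rays act as hidden constraints.

## 1.3 Organisation of the work

Section 2 fixes notation and assumptions. Section 3 studies $e$ near tangent directions. Section 4 determines the limit of the sampled gradients, and Section 5 treats local solutions. Section 6 verifies the assumptions for special structures and gives two examples.

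# 2 Background material

## 2.1 Notation

We write $\operatorname{Co}A$ for the convex hull of $A$ and $\operatorname{cone}A$ for the convex cone it generates, with $\operatorname{cone}\emptyset=\{0\}$. Closed balls are denoted by $\mathbb B(x,r)$. The Fréchet and limiting subdifferentials are $\partial^{\mathsf F}$ and $\partial^{\mathsf M}$. The letter $C$ denotes deterministic constants that do not depend on $N$.

▶ **Definition 1.** The set $\underline D(x)$ consists of the limits of $\nabla\varphi_N(x_N)$, where $x_N\to x$ and, for all large $N$, the functions $e(\cdot,\zeta_i)$, $i\le N$, are differentiable at $x_N$. The set $\overline D(x)$ consists of the limits, along subsequences, of $y_N\in\partial^{\mathsf M}\varphi_N(x_N)$ with $x_N\to x$.

Clearly $\underline D(x)\subseteq\overline D(x)$. When the two sets agree, their common value is the *graphical limit* at $x$. The graph of $\underline D$ is an inner limit of sets and is therefore closed.

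We use the following classical estimate, see [1]. Its first assertion is Rolle's theorem.

▶ **Lemma 2.** *Let $q\ge1$ and let $\psi$ be of class $C^q$ on an interval, with $|\psi^{(q)}|\ge b>0$. The interval splits into at most $q$ subintervals on which $\psi$ is monotone, and $\{|\psi|\le s\}$ has length at most $C_q(s/b)^{1/q}$.*

## 2.2 Elliptical distributions

An elliptical vector has the form $\xi=\mathfrak m+\mathcal RL\zeta$, with $L$ invertible, $\zeta$ uniform on $\mathbb S^{m-1}$ and $\mathcal R\ge0$ independent of $\zeta$. Replacing $g(x,z)$ by $g(x,\mathfrak m+Lz)$, we take $\xi=\mathcal R\zeta$. Thus $e(x,v)=\mathbb P[g(x,\mathcal Rv)\le0]$.

▶ **Assumption 3.** The density $f_{\mathcal R}$ of $\mathcal R$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$, and $r^2f_{\mathcal R}(r)\to0$ as $r\to\infty$.

The decay condition is (67) in [14]. Gaussian vectors qualify, as do Student vectors with more than one degree of freedom.

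## 2.3 The constraints along a ray

Let $U\supseteq X$ be open and let the $g_j$ be of class $C^\infty$ on $U\times\mathbb R^m$. We parametrize rays by $t=r/(1+r)$ and work in either of two settings.

- *Polynomial setting.* Each $g_j(x,\cdot)$ is a polynomial of degree at most $D_j$. We put $\bar t=1$.
- *Bounded setting.* For some $\bar r$, the conditions $x\in U$ and $g(x,z)\le0$ imply $\|z\|<\bar r$. We put $D_j=0$ and $\bar t=\bar r/(1+\bar r)$.

Let $T=[0,\bar t]$. In both settings the functions

$$h_j(x,v,t):=(1-t)^{D_j}\,g_j\Big(x,\frac{t}{1-t}\,v\Big)$$

are smooth near $U\times\mathbb S^{m-1}\times T$, and

$$e(x,v)=\int_T\mathbf 1\{h_j(x,v,t)\le0\text{ for all }j\}\,f(t)\,\mathrm dt,\qquad f(t):=(1+r)^2f_{\mathcal R}(r).\tag{3}$$

The weight $f$ is continuous on $[0,1]$, with $f(1)=0$.

▶ **Assumption 4.** There is an integer $\ell\ge2$ such that the following hold for all $x\in U$ and all $j$.

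**a.** $g_j(x,0)\ne0$, and for every $v$ the zeros of $h_j(x,v,\cdot)$ in $T$ have multiplicity at most $\ell$.

**b.** At every multiple zero, the gradient of $h_j$ with respect to $v\in\mathbb S^{m-1}$ is nonzero.

**c.** For almost every $v$, no two components of $g(x,\cdot)$ have a common zero on the ray $\mathbb R_+v$.

Assumptions 3 and 4 are in force throughout Sections 3 to 5. We set

$$\gamma:=\frac{\ell}{\ell-1},\qquad \delta(x,v):=\min_j\,\min_{t\in T}\big(|h_j(x,v,t)|+|\partial_th_j(x,v,t)|^\gamma\big).$$

Note that $1/\gamma+1/\ell=1$. The function $\delta$ is Lipschitz on $X\times\mathbb S^{m-1}$ and vanishes exactly when the ray carries a multiple zero.

# 3 Regularity of $e$

## 3.1 Bounding increments

▶ **Lemma 5.** *For $x,x'\in X$, $v,v'\in\mathbb S^{m-1}$ and $s,b>0$:*

**a.** *the set $\{t\in T:|h_j(x,v,t)|\le s,\ |\partial_th_j(x,v,t)|\ge b\}$ has length at most $Cs/b$;*

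**b.** $|e(x',v')-e(x,v)|\le C(\|x'-x\|+\|v'-v\|)^{1/\ell}$;

**c.** $|e(x',v)-e(x,v)|\le C\,\delta(x,v)^{-1/\gamma}\|x'-x\|$ *whenever $\delta(x,v)>0$.*

**Proof.** Cover $X\times\mathbb S^{m-1}\times T$ by finitely many products of a neighbourhood and an interval, on each of which some $|\partial_t^qh_j|$, $0\le q\le\ell$, is bounded away from zero. It suffices to consider small $s$, for which the pieces with $q=0$ do not meet $\{|h_j|\le s\}$. On the other pieces Lemma 2 applies. It bounds the length of $\{t:|h_j|\le s\}$ by $Cs^{1/\ell}$, and a change of variables on each interval of monotonicity gives a.

The indicators in (3) at $(x,v)$ and $(x',v')$ can differ only where some $|h_j(x,v,t)|$ is at most $s:=C(\|x'-x\|+\|v'-v\|)$. This gives b.

Now let $v'=v$. If $s\le\delta(x,v)/2$, then $|\partial_th_j|^\gamma\ge\delta(x,v)/2$ at all such $t$, and c follows from a. Otherwise c follows from b, because $s^{1/\ell}=s\cdot s^{-1/\gamma}$. ◀

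The next lemma shows that nearly tangent directions are rare. It allows the decision to depend slightly on the direction, which Section 5 will require.

▶ **Lemma 6.** *Let $\eta\ge0$ and let $y:\mathbb S^{m-1}\to X$ satisfy $\|y(v)-y(v')\|\le\eta\|v-v'\|^{1/\ell}$. Then, for $s>0$ and with $C$ independent of $y,\eta,s$,*

$$\mu_\zeta\{v:\delta(y(v),v)\le s\}\le C(s+\eta^{1+1/\ell}).$$

*In particular, for all $x\in X$,*

$$\mu_\zeta\{\delta(x,\cdot)\le s\}\le Cs,\qquad\int_{\{\delta(x,\cdot)\le s\}}\delta(x,v)^{-1/\gamma}\,\mathrm d\mu_\zeta(v)\le Cs^{1/\ell}.\tag{4}$$

**Proof.** We may assume that $s$ and $\eta$ are small. Consider a zero of $h_j$ of multiplicity $q\ge2$ in $t$. By Assumption 4b there are local coordinates $v=(\alpha,u)\in\mathbb R\times\mathbb R^{m-2}$ with $\partial_\alpha h_j\neq0$. On a box around this zero,

$$h_j=B\cdot(\alpha-\psi(x,u,t)),$$

where $B,\psi$ are smooth and $|B|$ and $|\partial_t^q\psi|$ are bounded away from zero. Finitely many such boxes, even after a slight shrinking, cover the multiple zeros with $x\in X$. Outside the shrunken boxes, $|h_j|+|\partial_th_j|^\gamma$ is bounded away from zero. We may thus work in one box.

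Let $E(x,u,s)$ be the set of those $\alpha$ for which $|h_j|+|\partial_th_j|^\gamma\le s$ at some $t$ in the box. This inequality implies

$$|\alpha-\psi|\le Cs,\qquad|\partial_t\psi|\le Cs^{1/\gamma}.$$

By Lemma 2 applied to $\partial_t\psi$, the second condition confines $t$ to at most $\ell$ intervals, of length at most $Cs^{1/(\gamma(q-1))}\le Cs^{1/\ell}$. On each of them $\psi$ varies by at most $Cs^{1/\gamma+1/\ell}=Cs$. Hence $E(x,u,s)$ is covered by $\ell$ intervals of length $Cs$.

Fix $u$ and a value $x$ of $y$. Suppose that the inequality holds at $(y(v),v,t)$ in the shrunken box, with $v=(\alpha,u)$. Since $\|y(v)-x\|\le2\eta$, we have $\alpha\in E(x,u,C(s+\eta))$. On each of the $\ell$ intervals covering this set, $y$ stays within $C\eta(s+\eta)^{1/\ell}$ of one of its values $x'$. Therefore $\alpha\in E(x',u,s')$, where

$$s'=s+C\eta(s+\eta)^{1/\ell}\le C(s+\eta^{1+1/\ell}).$$

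The possible $\alpha$ thus form a set of length at most $Cs'$, and integration in $u$ proves the main estimate. A constant $y$ gives the first inequality in (4). The second follows by summing over dyadic values of $\delta$. ◀

We can now establish the exact gradient formula. For bounded sets, differentiability results of this type are classical [11].

▶ **Proposition 7.** *For each $x\in U$, the function $e(\cdot,v)$ is strictly differentiable at $x$ for almost every $v$. Moreover $\varphi\in C^1(U)$ and $\nabla\varphi(x)=\int\nabla_xe(x,v)\,\mathrm d\mu_\zeta(v)$.*

**Proof.** The preceding lemmas hold on any compact convex subset of $U$. Almost every $v$ satisfies $\delta(x,v)>0$ and the condition in Assumption 4c. Fix such a $v$, and choose $t_1<\bar t$ so that no $h_j(x,v,\cdot)$ vanishes on $[t_1,\bar t)$.

The zeros in $[0,t_1]$ are interior, simple and distinct, so they move smoothly with $x$. The contribution of $[0,t_1]$ to (3) is therefore $C^1$ near $x$. On $[t_1,\bar t]$, the indicators at two points $x',x''\to x$ differ on a set of length $O(\|x'-x''\|)$ that shrinks to $\bar t$. There $f$ tends to zero in the polynomial setting, and no point is feasible in the bounded setting. This contribution has strict derivative zero.

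By Lemma 5c and (4), the quotients $(e(x',\cdot)-e(x'',\cdot))/\|x'-x''\|$ are uniformly integrable. Vitali's theorem shows that $\varphi$ is strictly differentiable at $x$, with the stated gradient. Strict differentiability at every point of $U$ implies $\varphi\in C^1(U)$. ◀

## 3.2 Fine structure near a tangent ray

▶ **Definition 8.** A *contact* at $x$ is a triple $(j,v,t)$, with $t\in T$, such that

$$h_j(x,v,t)=\partial_th_j(x,v,t)=0,\qquad h_i(x,v,t)\le0\quad\text{for all }i.$$

Its *normal* is $-\nabla_xh_j(x,v,t)$. We let $W(x)$ be the compact set of all normals and put $K(x):=\operatorname{cone}W(x)$.

A contact is *simple of order* $q\in\{2,\dots,\ell\}$ if:

**a.** $t<1$ and $h_i(x,v,t)<0$ for $i\ne j$;

**b.** no component has another multiple zero in $T$ on this ray;

**c.** near $(x,v,t)$ we have $h_j=B\cdot(\theta^q-\Delta)$ with smooth functions $B,\theta,\Delta$. Here $\Delta$ does not depend on $t$, and at the contact $\theta=\Delta=0$, $B\neq0$ and $\partial_t\theta>0$.

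We let $K_s(x)$ be the convex cone generated by the normals of simple contacts. The point $x$ is *nondegenerate* if the simple contacts of order 2 are dense among the contacts at $x$.

For $t<1$, the normal is a positive multiple of $-\nabla_xg_j(x,z)$ at the point of tangency $z$. Every zero of multiplicity exactly two satisfies c with $q=2$, by the Morse lemma with parameters. Section 6.1 gives a criterion for nondegeneracy.

The following one-sided estimate needs no simplicity.

▶ **Lemma 9.** *Let $x\in\operatorname{int}X$ and let $d$ satisfy $\langle w,d\rangle>0$ for all $w\in W(x)$. There are $C',s_0>0$ and a neighbourhood of $x$ such that*

$$e(x'+sd,v)-e(x',v)\ge-C's$$

*for all $x'$ in this neighbourhood, all $s\in[0,s_0]$ and all $v$.*

**Proof.** By compactness there is $b>0$ such that, at all $(x'',v,t)$ with $x''$ near $x$,

$$\max_ih_i=h_j=0\ \text{ and }\ \langle\nabla_xh_j,d\rangle\ge0\quad\Longrightarrow\quad|\partial_th_j|\ge2b.$$

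Indeed, a limit of counterexamples would be a contact at $x$ whose normal $w$ has $\langle w,d\rangle\le0$.

Suppose that $(v,t)$ is feasible at $x'$ but not at $x'+sd$. Let $x''$ be the last point of the segment at which it is feasible. Some $h_j$ vanishes at $x''$ with $\langle\nabla_xh_j,d\rangle\ge0$, so the implication applies. For small $s$ we obtain $|h_j(x',v,t)|\le Cs$ and $|\partial_th_j(x',v,t)|\ge b$. By Lemma 5a these $t$ form a set of length at most $Cs/b$. ◀

Put $\chi_q(\tau)=\max\{\tau,0\}^{1/q}$ for even $q$, and $\chi_q(\tau)=\operatorname{sign}(\tau)|\tau|^{1/q}$ for odd $q$.

▶ **Lemma 10.** *Let $(j,\bar v,t_0)$ be a simple contact of order $q$ at $\bar x$. Near $(\bar x,\bar v)$,*

$$e(x,v)=e_0(x,v)+H\big(x,v,\chi_q(\Delta(x,v))\big),$$

*where $e_0$ is Lipschitz in $x$, uniformly in $v$, and $H$ is $C^1$. The number $a:=\partial_3H(\bar x,\bar v,0)$ is nonzero, and $a\nabla_x\Delta(\bar x,\bar v)$ is a positive multiple of the normal.*

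**Proof.** Choose a small interval around $t_0$ on which the factorization holds, $\theta$ is a coordinate, and the other components are negative. Outside this interval all zeros are simple, so the contribution to (3) is Lipschitz by Lemma 5a.

Let $F(x,v,\theta)$ be a fixed primitive of $f$, written in the coordinate $\theta$. It is $C^1$ with $\partial_\theta F>0$. Write $\chi=\chi_q(\Delta)$. Up to a constant, the small interval contributes $\operatorname{sign}(B)\,[F(x,v,\chi)-F(x,v,-\chi)]$ for even $q$, and $\operatorname{sign}(B)\,F(x,v,\chi)$ for odd $q$. Thus $a$ has the sign of $B$. The normal equals $B\nabla_x\Delta$. ◀

# 4 Generalized differentiation of the sampled function

## 4.1 A uniform expansion

Fix $\beta\in(1,\gamma)$ and set

$$I_N(x):=\{i\le N:\delta(x,\zeta_i)\le N^{-\beta}\}.$$

We show that these nearly tangent rays are bounded in number, and that all other rays together reproduce the true gradient.

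▶ **Proposition 11.** *There is an integer $k_0$, and for each $\kappa>0$ a number $\rho>0$, with the following property. Almost surely, for all large $N$ and all $x,x'\in X$ with $\|x'-x\|\le\rho$, we have $\#I_N(x)\le k_0$ and*

$$\Big|\varphi_N(x')-\varphi_N(x)-\langle\nabla\varphi(x),x'-x\rangle-\frac1N\sum_{i\in I_N(x)}\big(e(x',\zeta_i)-e(x,\zeta_i)\big)\Big|\le\kappa\|x'-x\|.\tag{5}$$

*Consequently, with $C$ independent of $\kappa$,*

$$|\varphi_N(x')-\varphi_N(x)-\langle\nabla\varphi(x),x'-x\rangle|\le\kappa\|x'-x\|+\frac CN\|x'-x\|^{1/\ell}.\tag{6}$$

**Proof.** ▷ *Claim 1. Almost surely, for large $N$, all $x\in X$ and all $\tau=2^lN^{-\beta}\le1$ with integer $l\ge0$,*

$$\#I_N(x)\le k_0,\qquad\#\{i\le N:\delta(x,\zeta_i)\le\tau\}\le C(N\tau+\log N).$$

Take an $N^{-\beta}$-net of $X$ with $O(N^{n\beta})$ points. Since $\delta$ is Lipschitz, it suffices to bound the counts at net points, with $C\tau$ in place of $\tau$. By (4), each count $Z$ is binomial with $\mathbb EZ\le CN\tau$.

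From $\mathbb E\exp(Z)\le\exp(2\mathbb EZ)$ we obtain

$$\mathbb P[Z\ge2\mathbb EZ+(n\beta+2)\log N]\le N^{-n\beta-2}.$$

For $\tau=N^{-\beta}$ we also have $\mathbb P[Z\ge k_0]\le(\mathbb EZ)^{k_0}\le(CN^{1-\beta})^{k_0}$. Choose $k_0$ with $k_0(\beta-1)>n\beta+1$. A union bound and the Borel–Cantelli lemma prove the claim.

Summing over dyadic values of $\tau$ gives, for small $s>0$ and uniformly in $x$,

$$\frac1N\sum_{i\le N:\ N^{-\beta}<\delta(x,\zeta_i)\le2s}\delta(x,\zeta_i)^{-1/\gamma}\le Cs^{1/\ell}+CN^{\beta/\gamma-1}\log N.\tag{7}$$

The last term tends to zero.

▷ *Claim 2. For each small $s>0$ and $x_0\in X$ there is $r>0$ such that, almost surely for large $N$, (5) holds on $X\cap\mathbb B(x_0,2r)$ with $\kappa=Cs^{1/\ell}$. Here $C$ depends neither on $s$ nor on $x_0$.*

Let $V=\{v:\delta(x_0,v)>s\}$. Let $\omega_r(v)$ be the Lipschitz constant of

$$x\mapsto e(x,v)-\langle\nabla_xe(x_0,v),x\rangle$$

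on $X\cap\mathbb B(x_0,2r)$. Choose $r$ so small that, on this set, $|\delta(x,\cdot)-\delta(x_0,\cdot)|\le s/2$ and $\|\nabla\varphi(x)-\nabla\varphi(x_0)\|\le s$. Then $\omega_r$ is bounded on $V$ by Lemma 5c. By Proposition 7 it tends to zero almost everywhere as $r\downarrow0$. We may therefore also arrange that $\int_V\omega_r\,\mathrm d\mu_\zeta<s$.

For large $N$, no index with $\zeta_i\in V$ belongs to $I_N(x)$. By (4), the integral of $\nabla_xe(x_0,\cdot)$ over $V$ is within $Cs^{1/\ell}$ of $\nabla\varphi(x_0)$. Apply the strong law of large numbers to $\mathbf 1_V\nabla_xe(x_0,\cdot)$ and to $\mathbf 1_V\omega_r$. It shows that the directions in $V$ contribute $\langle\nabla\varphi(x),x'-x\rangle$ to the increment of $\varphi_N$, with error at most $Cs^{1/\ell}\|x'-x\|$.

The remaining indices outside $I_N(x)$ satisfy $N^{-\beta}<\delta(x,\zeta_i)\le2s$. Lemma 5c and (7) bound their contribution, which proves the claim.

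Given $\kappa$, choose $s$ accordingly, cover $X$ by finitely many balls $\mathbb B(x_0,r)$, and let $\rho$ be the smallest radius. This proves (5). Lemma 5b then gives (6). ◀

By (6), difference quotients of $\varphi_N$ with step $\eta_N\to0$ converge uniformly to the derivatives of $\varphi$, almost surely, as soon as $N^\gamma\eta_N\to\infty$. Also, $\varphi_N\to\varphi$ uniformly on $X$ almost surely, by Lemma 5b and the strong law.

## 4.2 The graphical limit

▶ **Theorem 12.** *Let Assumptions 3 and 4 hold. Almost surely, the following statements are true for all $x\in\operatorname{int}X$.*

**a.** $\nabla\varphi(x)+\operatorname{cl}K_s(x)\subseteq\underline D(x)$.

**b.** *If $0\notin\operatorname{Co}W(x)$, then $\overline D(x)\subseteq\nabla\varphi(x)+K(x)$.*

*In particular, if $x$ is nondegenerate and $0\notin\operatorname{Co}W(x)$, then*

$$\underline D(x)=\overline D(x)=\nabla\varphi(x)+K(x).$$

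**Proof.** We start with b. Let $x_N\to x$ and $y_N\to y$ as in the definition of $\overline D(x)$. By the definition of the limiting subdifferential, we may take $y_N\in\partial^{\mathsf F}\varphi_N(x_N)$. Let $d$ be as in Lemma 9. Combining that lemma with (5) for $x'=x_N-sd$, and letting $s\downarrow0$, we find

$$\langle y_N,d\rangle\ge\langle\nabla\varphi(x_N),d\rangle-\kappa\|d\|-k_0C'/N.$$

Hence $\langle y-\nabla\varphi(x),d\rangle\ge0$. Since $0\notin\operatorname{Co}W(x)$, the cone $K(x)$ is closed and such vectors $d$ are dense in its dual cone. The bipolar theorem gives b.

For a, recall that the graph of $\underline D$ is closed. By separability it suffices to treat one pair $(x,y)$ with $y-\nabla\varphi(x)\in K_s(x)$. By Carathéodory's theorem and Lemma 10,

$$y=\nabla\varphi(x)+\sum_l\lambda_la_l\nabla_x\Delta_l(x,\bar v_l),\qquad\lambda_l>0.$$

The sum, possibly empty, runs over simple contacts with linearly independent normals, orders $q_l$ and directions $\bar v_l$. These directions are distinct by Definition 8b.

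Consider indices $i_l$ with $\zeta_{i_l}$ close to $\bar v_l$. For small $\tau$, the equations $\Delta_l(x',\zeta_{i_l})=\tau_l$ have a unique solution $x(\tau)$ near $x$ such that $x(\tau)-x$ lies in the span of the normals. It depends smoothly on $\tau$ and on the chosen directions.

For a fixed tuple of indices, $x(0)$ is independent of the other directions. Since $\sum_ii^{-\beta}<\infty$, (4) and the Borel–Cantelli lemma give $\delta(x(0),\zeta_i)>2i^{-\beta}$ for all but finitely many $i$. Moreover $\delta(x(0),\zeta_i)>0$ for all $i$ outside the tuple. Hence, for large $N$, all indices $i\le N$ outside the tuple satisfy $\delta(x(0),\zeta_i)>2N^{-\beta}$. This holds almost surely for all of the countably many tuples at once.

Take $x_N=x(\tau^N)$, where

$$\tau_l^N=(q_l\lambda_lN)^{-q_l/(q_l-1)},\qquad\text{so that}\qquad\chi_{q_l}'(\tau_l^N)=N\lambda_l.$$

Then $\|x_N-x(0)\|=O(N^{-\gamma})=o(N^{-\beta})$. For large $N$, the set $I_N(\cdot)$ therefore consists exactly of the $i_l$ in a neighbourhood of $x_N$.

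All the functions $e(\cdot,\zeta_i)$, $i\le N$, are Lipschitz near $x_N$. By Rademacher's theorem, an arbitrarily small displacement of $x_N$ makes them all differentiable there. Now (5) and Lemma 10 give

$$\nabla\varphi_N(x_N)\to\nabla\varphi(x(0))+\sum_l\lambda_l\,\partial_3H_l(x(0),\zeta_{i_l},0)\,\nabla_x\Delta_l(x(0),\zeta_{i_l}).$$

This limit belongs to $\underline D(x(0))$. The sample is almost surely dense in the sphere, so we may let $\zeta_{i_l}\to\bar v_l$. Closedness of the graph yields $y\in\underline D(x)$.

Finally, nondegeneracy implies $K(x)\subseteq\operatorname{cl}K_s(x)$, which gives the last assertion. ◀

A single simple contact with nonzero normal is thus enough to prevent graphical convergence to $\nabla\varphi$.

# 5 Local solutions of the sampled problem

A feasible point of $(\mathrm P_N)$ is an *$\eta$-local solution* if no feasible point within distance $\eta$ has lower cost. A *local solution* is an $\eta$-local solution for some $\eta>0$. A *cluster point* of such solutions is a limit of them along a subsequence of sample sizes.

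## 5.1 Necessary conditions

▶ **Theorem 13.** *Let Assumptions 3 and 4 hold. Almost surely, the following statements are true for all $x\in\operatorname{int}X$.*

**a.** *If $x$ is a cluster point of local solutions, then $\varphi(x)=p$ and*

$$0\in\operatorname{Co}\big(\{-c,\nabla\varphi(x)\}\cup W(x)\big).$$

**b.** *If $x$ is a cluster point of $\eta_N$-local solutions, where $N^{\ell/(\ell-1)}\eta_N\to\infty$, then $\varphi(x)=p$ and $0\in\operatorname{Co}\{-c,\nabla\varphi(x)\}$. Thus $x$ is a Fritz John point of* (P).

**Proof.** Let $x_N\to x$ be local solutions. Since $c\neq0$ and $\varphi_N$ is continuous, $\varphi_N(x_N)=p$ for large $N$. Uniform convergence gives $\varphi(x)=p$.

If the inclusion in a fails, separation gives a unit vector $d$ with $c^{\mathsf T}d<0$, $\langle\nabla\varphi(x),d\rangle>0$ and $\langle w,d\rangle>0$ on $W(x)$. By (5) and Lemma 9,

$$\varphi_N(x_N+sd)-p\ge s\big(\langle\nabla\varphi(x_N),d\rangle-\kappa-k_0C'/N\big)>0$$

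for small $\kappa$, large $N$ and all small $s>0$. This contradicts local optimality.

For b, we may replace $\eta_N$ by $\min\{\eta_N,1/N\}$. If the inclusion fails, choose a unit vector $d$ with $c^{\mathsf T}d<0<\langle\nabla\varphi(x),d\rangle$. By (6),

$$\varphi_N(x_N+\eta_Nd)-p\ge\eta_N\big(\langle\nabla\varphi(x_N),d\rangle-\kappa-C(N^\gamma\eta_N)^{-1/\gamma}\big)>0$$

for small $\kappa$ and large $N$. This is again a contradiction. ◀

## 5.2 Existence of many local solutions

We now prove a converse of Theorem 13a under a strict form of (2).

▶ **Assumption 14.** The point $\bar x\in\operatorname{int}X$ satisfies $\varphi(\bar x)=p$. There are $n-1$ simple contacts at $\bar x$, of a common order $q$, whose normals together with $\nabla\varphi(\bar x)$ form a basis of $\mathbb R^n$. All coordinates of $c$ in this basis are positive.

With the notation of Lemma 10, this means that

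$$c=\lambda_0\nabla\varphi(\bar x)+\sum_{l=1}^{n-1}\lambda_la_l\nabla_x\Delta_l(\bar x,\bar v_l),\qquad\lambda_0,\dots,\lambda_{n-1}>0.$$

Define

$$\tau_l(d):=\langle\nabla_x\Delta_l(\bar x,\bar v_l),d\rangle,\qquad\Phi(d):=\langle\nabla\varphi(\bar x),d\rangle+\sum_{l=1}^{n-1}a_l\chi_q(\tau_l(d)).$$

The function $\Phi$ will describe $\varphi_N$ near a point where $n-1$ sampled rays are tangent.

▶ **Lemma 15.** *Under Assumption 14 there are $d^0\in\mathbb R^n$ and $\varepsilon,\kappa_0>0$ with the following property. If $\widetilde\Phi$ is continuous and $|\widetilde\Phi-\Phi|\le\kappa_0$ on $\mathbb B(d^0,2\varepsilon)$, then the minimum of $c^{\mathsf T}d$ over $\{d\in\mathbb B(d^0,2\varepsilon):\widetilde\Phi(d)\ge0\}$ is attained in $\mathbb B(d^0,\varepsilon)$.*

**Proof.** The map $d\mapsto(\Phi,\tau_1,\dots,\tau_{n-1})$ is a homeomorphism of $\mathbb R^n$. In these coordinates the cost separates:

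$$c^{\mathsf T}d=\lambda_0\Phi+\sum_la_l\big(\lambda_l\tau_l-\lambda_0\chi_q(\tau_l)\big).$$

Put $\tau_l^*=(\lambda_0/(q\lambda_l))^{q/(q-1)}$. If $a_l>0$, the $l$-th summand has a strict local minimum at $\tau_l^*$. If $a_l<0$, it has one at $0$ for even $q$ and at $-\tau_l^*$ for odd $q$.

Let $d^0$ be the point with these coordinates and $\Phi(d^0)=0$. For small $\varepsilon$, it is the unique minimizer of the cost over $\mathbb B(d^0,2\varepsilon)\cap\{\Phi\ge0\}$. It is also a limit of points where $\Phi>0$. Hence, as $\widetilde\Phi\to\Phi$ uniformly, the perturbed problems become feasible and their optimal values have upper limit at most $c^{\mathsf T}d^0$. By compactness their minimizers converge to $d^0$. ◀

By the implicit function theorem, there are $s_0>0$, arbitrarily small disjoint spherical caps $V_l$ around the $\bar v_l$, and a Lipschitz map $\Gamma(s,\mathbf v)$ into $X$ such that

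$$\varphi(\Gamma(s,\mathbf v))=s,\qquad\Delta_l(\Gamma(s,\mathbf v),v_l)=0,\qquad\Gamma(p,\bar{\mathbf v})=\bar x.$$

Here $|s-p|\le2s_0$ and $\mathbf v=(v_1,\dots,v_{n-1})\in\prod_lV_l$.

Call a tuple $(i_1,\dots,i_{n-1})$ of indices up to $N$ *admissible* if $\zeta_{i_l}\in V_l$ for all $l$, and write $\Gamma(s)$ for its curve. Let $s^*$ be the smallest root of $\varphi_N(\Gamma(s))=p$ in $[p-s_0,p+s_0]$, with $s^*=p$ if there is none. Put $x^*=\Gamma(s^*)$. The set $I_N(x^*)$ contains the indices of the tuple. Call the tuple *clean* if $\varphi_N(x^*)=p$ and $I_N(x^*)$ contains no other index.

The point $x^*$ depends on the whole sample, so the independence used in Theorem 12 is not available. Lemma 6 replaces it.

▶ **Lemma 16.** *With probability tending to one, at least $\frac12N^{n-1}\prod_l\mu_\zeta(V_l)$ admissible tuples are clean.*

**Proof.** Put $R_N=\varphi_N-\varphi$. Choose deterministic $\epsilon_N\to0$ with $\epsilon_N\ge1/N$ and $\mathbb P[\sup_X|R_N|\le\epsilon_N]\to1$. By (6) and a diagonal argument, there are deterministic $\kappa_N\to0$ such that the following event $\Omega_N$ has probability tending to one: $\sup_X|R_N|\le\epsilon_N$, and

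$$|R_N(x')-R_N(x)|\le\kappa_N\|x'-x\|+\frac CN\|x'-x\|^{1/\ell}\quad\text{whenever }\|x'-x\|\le\sqrt{\epsilon_N}.$$

Suppose that $(1,\dots,n-1)$ is admissible. Define $\tilde s$ and $\tilde x=\Gamma(\tilde s)$ in the same way as $s^*$ and $x^*$, but using $\varphi_N-e(\cdot,\zeta_N)/N$. They do not depend on $\zeta_N$.

On $\Omega_N$, for large $N$, both roots exist by the intermediate value theorem and lie within $2\epsilon_N$ of $p$. With $\sigma=s^*-\tilde s$ we get

$$\Big|\sigma+\frac{e(\tilde x,\zeta_N)}N\Big|=|R_N(x^*)-R_N(\tilde x)|\le C\kappa_N|\sigma|+\frac CN|\sigma|^{1/\ell}.$$

Thus $|\sigma|\le C/N$, and the right-hand side is at most a deterministic $o(1/N)$. It follows that

$$x^*=y(\zeta_N)+o(1/N),\qquad y(v):=\Gamma\big(\tilde s-e(\tilde x,v)/N\big).$$

If $N\in I_N(x^*)$, we therefore have $\delta(y(\zeta_N),\zeta_N)\le N^{-\beta}+o(1/N)=o(1/N)$.

The map $y$ is determined by $\zeta_1,\dots,\zeta_{N-1}$. By Lemma 5b it satisfies the hypothesis of Lemma 6 with $\eta=C/N$. Conditioning on these directions gives

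$$\mathbb P\big[\Omega_N,\ (1,\dots,n-1)\text{ admissible},\ N\in I_N(x^*)\big]=o(1/N).$$

By symmetry the same bound holds for every other index outside the tuple. A given tuple is thus admissible but not clean with probability $o(1)$. By Markov's inequality, the number of such tuples is $o(N^{n-1})$ in probability. By the law of large numbers, there are $(1+o(1))N^{n-1}\prod_l\mu_\zeta(V_l)$ admissible tuples. ◀

▶ **Theorem 17.** *Let Assumptions 3, 4 and 14 hold. There is $\varepsilon>0$, and for each neighbourhood $O$ of $\bar x$ a number $b>0$, such that*

$$\mathbb P\big[\,O\text{ contains at least }bN^{n-1}\text{ distinct }\varepsilon N^{-q/(q-1)}\text{-local solutions of }(\mathrm P_N)\,\big]\to1.$$

*In particular, $\bar x$ is almost surely a cluster point of such solutions, although it is not a Fritz John point of* (P).

**Proof.** Let $d^0,\varepsilon,\kappa_0$ be given by Lemma 15. Put $\eta=N^{-q/(q-1)}$, so that $N\eta=\eta^{1/q}$. For a clean tuple, define

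$$\widetilde\Phi(d):=\eta^{-1}\big(\varphi_N(x^*+\eta d)-p\big).$$

By (5), Lemma 10 and the homogeneity of $\chi_q$,

$$\widetilde\Phi(d)=\langle\nabla\varphi(x^*),d\rangle+\sum_l\partial_3H_l(x^*,\zeta_{i_l},0)\,\chi_q\big(\langle\nabla_x\Delta_l(x^*,\zeta_{i_l}),d\rangle\big)+o(1).$$

This holds almost surely, uniformly over clean tuples and over $d\in\mathbb B(d^0,2\varepsilon)$.

We have $|s^*-p|\le\sup_X|R_N|\to0$. For small caps and large $N$, the pairs $(x^*,\zeta_{i_l})$ are therefore as close as we wish to $(\bar x,\bar v_l)$. So $|\widetilde\Phi-\Phi|\le\kappa_0$ on the ball. Lemma 15 yields an $\varepsilon\eta$-local solution within $C\eta$ of $x^*$, and it lies in $O$.

Two different clean tuples have different index sets. Take an index $i$ that belongs to only one of them. Then $\delta(\cdot,\zeta_i)$ vanishes at one of the two points $x^*$ and exceeds $N^{-\beta}$ at the other. These points are thus at least $N^{-\beta}/C$ apart. Since $\eta\le N^{-\gamma}=o(N^{-\beta})$, the corresponding solutions are distinct. Lemma 16 gives the count.

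Events whose probabilities tend to one occur infinitely often almost surely, and a countable base of neighbourhoods gives the assertion on cluster points. Finally, $c$ and $\nabla\varphi(\bar x)$ are linearly independent by Assumption 14. ◀

We can now combine the two directions.

▶ **Corollary 18.** *Let Assumptions 3 and 4 hold. Let $\bar x\in\operatorname{int}X$ be nondegenerate, with $\varphi(\bar x)=p$ and $0\notin\operatorname{Co}(\{\nabla\varphi(\bar x)\}\cup W(\bar x))$. Put $\widehat K=\mathbb R_+\nabla\varphi(\bar x)+K(\bar x)$.*

**a.** *If $c\notin\widehat K$, then almost surely $\bar x$ is not a cluster point of local solutions.*

**b.** *For Lebesgue almost every $c\in\widehat K$, the conclusions of Theorem 17 hold with $q=2$.*

**Proof.** Part a follows from Theorem 13a, since the qualification condition forces the coefficient of $-c$ to be positive.

For b, choose a countable set of normals of simple contacts of order 2 that is dense in $W(\bar x)$. Add $\nabla\varphi(\bar x)$ and call the result $G$. The convex set $\operatorname{cone}G$ is dense in $\widehat K$, so it contains the interior of $\widehat K$. Almost every $c\in\widehat K$ lies in this interior and outside all subspaces spanned by $n-1$ elements of $G$.

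For such $c$ and small $s>0$, we have $c-s\nabla\varphi(\bar x)\in\operatorname{cone}G$. So $c$ is a nonnegative combination of finitely many elements of $G$, with a positive coefficient on $\nabla\varphi(\bar x)$. Maximize this coefficient over all nonnegative representations by the same elements. By the qualification condition, this linear program has a compact feasible set. An optimal vertex uses linearly independent vectors, including $\nabla\varphi(\bar x)$, and by the choice of $c$ it uses exactly $n$ of them. This is Assumption 14. ◀

# 6 Illustrative examples

## 6.1 Polynomial, quadratic and analytic constraints

In the polynomial setting, let $\hat g_j(z,u)=u^{D_j}g_j(x,z/u)$, so that $h_j=\hat g_j(tv,1-t)$. If $g_j(x,0)\ne0$, then $h_j$ is a nonzero polynomial in $t$. Assumption 4a thus holds with $\ell=\max\{2,D_1,\dots,D_k\}$.

By Euler's identity, Assumption 4b holds when $\nabla\hat g_j$ does not vanish at the nonzero real zeros of $\hat g_j$. This says that the real projective hypersurface is nonsingular. Assumption 4c holds when no two components have a common factor, since their common zeros then have dimension at most $m-2$.

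Affine components that do not vanish at the origin have no multiple zeros. For

$$g_j(x,z)=\tfrac12z^{\mathsf T}Q_j(x)z+c_j(x)^{\mathsf T}z+d_j(x),\qquad d_j(x)\ne0,$$

a Schur complement shows that nonsingularity amounts to invertibility of $A_j=c_jc_j^{\mathsf T}-2d_jQ_j$, the matrix used in [14, Section 5.1]. For families of affine and quadratic components we have $\ell=2$, and the radius in Theorem 13b only needs to be much larger than $N^{-2}$.

In the bounded setting, Assumption 4b holds if $\nabla_zg_j\ne0$ on $\{g_j=0\}$. If $g_j$ is analytic in $z$ and $g_j(x,0)\neq0$, all multiplicities are finite. By compactness, Assumption 4a then holds for some $\ell$ on a neighbourhood of $X$.

Nondegeneracy of $x$ follows from two general position conditions:

- At each contact, the differentials in $(v,t)$ of $h_j$, of $\partial_th_j$, of the other vanishing $h_i$, and of $t$ if $t=1$, are linearly independent.
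- The contacts that violate Definition 8b are nowhere dense among all contacts.

Indeed, by the first condition the multiple zeros of $h_j$ form a manifold near each contact, and Definition 8a holds on an open dense set of contacts. If $\partial_t^2h_j$ vanished on an open piece of this manifold, the vector field $\partial_t$ would be tangent to it. The piece would then contain a segment of a ray, contrary to Assumption 4a. So the zeros of multiplicity two are open and dense as well.

## 6.2 A convex problem

Let $n=m=k=2$, let $\xi$ be standard Gaussian, and take $U=(0,1)^2$ and $X=[\frac14,\frac34]^2$. We require $\xi$ to avoid two discs:

$$g_j(x,z)=x_j-\|z-o_j\|^2,\qquad o_1=(2,0),\quad o_2=(0,2).$$

Assumption 4 holds with $\ell=2$, and no ray meets both discs. Each disc has two contacts, both simple of order 2. Their normals are positive multiples of $(-1,0)$ for $j=1$ and of $(0,-1)$ for $j=2$. By Theorem 12, the graphical limit on $\operatorname{int}X$ is

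$$\nabla\varphi(x)+(-\infty,0]^2.$$

We have $\varphi(x)=1-F(x_1)-F(x_2)$, where $F$ is a noncentral chi-square distribution function with

$$F'(s)=\tfrac12\exp(-2-s/2)\sum_{i\ge0}\frac{s^i}{(i!)^2}.$$

The sign of $F''(s)$ is that of $\sum_i\big(\frac1{i+1}-\frac12\big)s^i/(i!)^2$. On $[0,1]$ this sum is at least $\frac12-\frac12\sum_{i\ge2}(i!)^{-2}>0$. Hence $\varphi$ is smooth and strongly concave on $X$.

Take $c=(-1,-1)$ and $p=1-2F(\frac12)\approx0.925$. Then (P) is a convex problem with unique solution $(\frac12,\frac12)$. At any other point of the curve $\{\varphi=p\}\cap\operatorname{int}X$, say with $x_1>x_2$,

$$c=\frac1{F'(x_1)}\nabla\varphi(x)+\Big(1-\frac{F'(x_2)}{F'(x_1)}\Big)(0,-1).$$

Both coefficients are positive, so Assumption 14 holds. Apply Theorem 17 to a countable dense set of such points, together with Theorem 13a. Almost surely, the cluster points of local solutions in $\operatorname{int}X$ are exactly the points of this curve.

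If instead optimality is required within a radius $\eta_N\gg N^{-2}$, Theorem 13b leaves the true solution as the only possible interior cluster point.

## 6.3 Sharpness of the exponent

▶ **Corollary 19.** *For every $\ell\ge2$ there is a Gaussian problem with polynomial constraints of degree at most $\ell$ that satisfies Assumption 4 and has the following property. For some $\varepsilon>0$, the $\varepsilon N^{-\ell/(\ell-1)}$-local solutions almost surely have an interior cluster point that is not a Fritz John point of* (P).

**Proof.** Take $n=m=k=2$, a standard Gaussian vector, and a small ball $X$ around $\bar x=(0,2)$. With $y=z_2-x_1z_1$, put

$$g_1=y-y^\ell-(z_1-1)^\ell,\qquad g_2=z_1-x_2.$$

The homogenization of $g_1$ is $yu^{\ell-1}-y^\ell-(z_1-u)^\ell$, whose gradient vanishes only at the origin. Neither component vanishes at $z=0$, and they have finitely many common zeros. Thus Assumption 4 holds.

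At $\bar x$, on the ray with direction $(1,0)$, we have $g_1=-(r-1)^\ell$, and $g_2<0$ at $r=1$. Put

$$\Delta=v_2/v_1-x_1,\qquad B=z_1(1-y^{\ell-1}),\qquad\theta=(z_1-1)B^{-1/\ell}.$$

Since $y=z_1\Delta$, we have $g_1=-B(\theta^\ell-\Delta)$ near this point. The contact is therefore simple of order $\ell$, and its normal is a positive multiple of $(1,0)$.

The line $z_1=2$ meets the open set $\{g_1(\bar x,\cdot)<0\}$, so $\partial\varphi(\bar x)/\partial x_2>0$. Assumption 14 holds with $q=\ell$, $p=\varphi(\bar x)$ and $c=\nabla\varphi(\bar x)+(1,0)$. Theorem 17 applies. ◀

## 6.4 Concluding observations

The exact gradient formula does not need transversality, but graphical convergence of the sampled formula to $\nabla\varphi$ fails as soon as there is one simple contact with nonzero normal. The resulting local solutions are numerous and very narrow. Testing optimality within radius $1/N$ removes them for every $\ell$, in the sense of Theorem 13b.

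These results concern independent directions that are kept fixed during optimization. They do not cover quasi-Monte Carlo directions, or singular zero sets such as nonlinear cylinders in the unbounded setting. The count in Theorem 17 is a lower bound, and we do not prove a matching upper bound.
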